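# A smoothed analysis of exact dynamic programming for 2D guillotine cutting with a bounded sheet-to-item ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programs for two-dimensional guillotine cutting work on a grid of normal points. With $m$ item types, each side being at least $1/\rho$ of the corresponding side of the sheet, this grid can have $m^{\Theta(\rho)}$ points. We show that on randomly perturbed data very few of them matter. Fix $\rho$, let the sheet have aspect ratio at most $\rho$, and let the item sides be independent, with unimodal distributions of relative density at most $\phi$. Profits may equal areas or be fixed in advance. For every $\gamma>0$, the expected number of undominated rectangles is $O((m\phi^2)^{2+\gamma})$, and an optimal pattern can be found in $O((m\phi^2)^{3+\gamma})$ expected operations. The constants depend on $\rho$ and $\gamma$, but not on the sheet size. No exponent of $m$ below 2 bounds the number of undominated rectangles for all $\rho$, and the one-dimensional analogue of the bound is false. We also analyse the twice guillotine cut heuristic of Song et al. on their unweighted random instances. Its probability of being optimal tends to zero when the sheet size, then $m$, and then $\rho$ tend to infinity.

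*Keywords:* 2D cutting; Dynamic programming; Smoothed analysis; Pareto optimality

## 1. Introduction

Glass, wood and sheet metal are commonly divided by cuts that run from edge to edge. An optimal pattern of such cuts can be found by dynamic programming, but the table becomes very large when there are many item types and lengths are measured finely. Many heuristics therefore give up exactness for speed. They are usually judged by how often they reach the optimum on random instances. This paper asks whether exactness has to be given up on such instances.

In the unconstrained 2D cutting problem we are given a sheet of length $L$ and width $W$, and $m$ item types. Type $i$ has length $l_i$, width $w_i$ and profit $p_i>0$. We seek a cutting pattern that maximizes $\sum_i p_is_i$, where $s_i$ is the number of pieces of type $i$. The problem is *unweighted* if $p_i=l_iw_i$. It is *constrained* if demands $s_i\le d_i$ are added. We make the following assumptions.

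- Cuts are guillotine cuts, in any number of stages, and items may not be rotated.
- All sizes are integers.
- An integer $\rho\ge2$ is fixed, with $L/\rho\le l_i\le L$, $W/\rho\le w_i\le W$ and $1/\rho\le L/W\le\rho$.

A pattern then has at most $K=\rho^2$ pieces. Our model of random data is the following.

**Definition 1** (*$\phi$-perturbed instance*). Let $\phi\ge1$. The $2m$ sizes $l_i,w_i$ are independent, and each has its own unimodal distribution. No value of $l_i$ has probability above $\phi/L$, and no value of $w_i$ has probability above $\phi/W$. The profits are
$$p_i=q_i+\lambda_il_iw_i ,$$
where $q_i\ge0$, and either all $\lambda_i$ lie in $[1/\rho,1]$ or all are zero. The numbers $q_i,\lambda_i$ and any demands are fixed before the sizes are drawn.

Thus an adversary may prescribe every size to within a fraction $1/\phi$ of the sheet. The model includes the unweighted problem, and the weighted problem with arbitrary fixed profits.

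### 1.1. Literature review

The exact recursion is due to Gilmore and Gomory (1966). Herz (1972), Beasley (1985) and Cintra et al. (2008) restrict it to the sets $\overline L,\overline W$ of *normal points*, which are sums of item lengths and of item widths. Its cost is then of order $|\overline L||\overline W|(|\overline L|+|\overline W|)$. Iori et al. (2021) survey exact methods, and Khan et al. (2021) give a pseudo-polynomial approximation scheme for the constrained problem.

Song et al. (2010) study a heuristic, DPH, which finds the best simple block pattern in the sense of Cui (2007) in time of order $m|\overline L||\overline W|$. They single out $m$ and $\rho$ as the parameters governing the running time, and bound $|\overline L|$ and $|\overline W|$ by $m^{O(\rho)}$. On their unweighted random instances, the share solved optimally falls from about 95% to about 78% as the instances grow. They also state a worst case ratio, which we do not use.

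In the worst case, an exponent that grows with $\rho$ appears unavoidable for exact algorithms. When all widths equal $W$, the unweighted problem contains $k$-SUM with $\rho=k+1$. Under the exponential time hypothesis, $k$-SUM has no $m^{o(k)}$ algorithm (Pătraşcu and Williams, 2010).

Smoothed analysis was introduced by Spielman and Teng (2004). Beier and Vöcking (2004) proved that perturbed one-dimensional knapsack instances have polynomially many Pareto-optimal solutions in expectation, so that the algorithm of Nemhauser and Ullmann (1969) is fast on them. Röglin and Teng (2009), Moitra and O'Donnell (2012) and Brunsch and Röglin (2015) extended this to several objectives. In these results the perturbed objectives are linear in their own independent random coefficients, and one further objective is fixed in advance.

Cutting falls outside that setting for two reasons. The length and width of a pattern are maxima of many linear forms. Moreover, an unweighted profit is determined by the sizes and has no noise of its own. We know of no earlier bound for the exact solution of such instances that is independent of the sheet size and has an exponent independent of $\rho$.

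### 1.2. Contributions

For fixed $\rho$ and $\gamma>0$, we prove two results on $\phi$-perturbed instances.

1. The expected number of undominated rectangles is $O((m\phi^2)^{2+\gamma})$ (Theorem 1). This also holds for constrained and for non-guillotine patterns.
2. The guillotine problem, constrained or not, can be solved exactly in $O((m\phi^2)^{3+\gamma})$ expected operations (Theorem 2).

We then turn to the unweighted instance generator of Song et al., with $\rho\ge4$ and with $L,W$ large compared with $m$.

3. The expected number of undominated rectangles is $\Omega(m^{2-4/\rho})$. With high probability DPH takes $\Omega(m^{2\rho-3})$ operations, and the one-dimensional problem with the same lengths has $\Omega(m^{\rho-2})$ undominated states (Theorem 3).
4. In the limit of large sheets and then large $m$, DPH is optimal with probability at most $(C_0/\rho)^{(\rho-1)^2/4}$, for an absolute constant $C_0$ (Theorem 4).

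A second random dimension therefore removes almost all states of the trim-loss problem. The constants in the first two results grow very rapidly with $\rho$, and we make no claim of practical speed.

### 1.3. Outline

Section 2 describes the exact algorithm, and Section 3 analyses it. Section 4 treats the generator of Song et al. Section 5 concludes.

## 2. A dynamic programming-based exact algorithm

The algorithm builds patterns from the bottom up, as in Wang (1983). It keeps only undominated states, as in Nemhauser and Ullmann (1969) and Stockmeyer (1983). These ideas are classical, and our contribution is their analysis.

### 2.1. Layouts and corners

We need a description of patterns that does not refer to the item sizes.

**Definition 2** (*Layout*). A *layout* $P$ consists of a vector $s\in\mathbb Z_+^m$ with $1\le\sum_is_i\le K$, and two nonempty sets $A,B$ of nonzero integer vectors lying between $0$ and $s$. The members of $A$ and $B$ are its *horizontal* and *vertical chains*. We put
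$$l(P)=\max_{a\in A}\sum_i a_il_i,\qquad w(P)=\max_{b\in B}\sum_i b_iw_i,\qquad p(P)=\sum_i s_ip_i .$$
The layout *fits* $(l,w)$ if $l(P)\le l$ and $w(P)\le w$. Its *support* is $\{i:s_i>0\}$.

A single piece has a unit vector $s$ and $A=B=\{s\}$. Placing $P'$ beside $P''$ gives the layout $P'|P''$, with
$$s=s'+s'',\qquad A=\{a'+a'':a'\in A',\,a''\in A''\},\qquad B=B'\cup B''.$$
Stacking, written $P'/P''$, is symmetric. The *guillotine layouts* are those built from single pieces by these two operations. They describe exactly the guillotine patterns.

Arbitrary packings can also be described by layouts. For each pair of pieces, record one valid relation "left of" or "below". The chains are the directed paths of the two resulting graphs.

The number of layouts with a given support is bounded in terms of $\rho$. Hence there are $O(m^K)$ layouts in all.

**Definition 3** (*Steps and corners*). A *family* is a set $\mathcal F$ of layouts chosen independently of the sizes. For integers $0\le l\le L$ and $0\le w\le W$, let $F(l,w)$ be the largest profit of a member that fits $(l,w)$, or zero if none fits. A member attaining this value is *optimal at* $(l,w)$.

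We call $l$ a *step of row $w$* if $F(l,w)>F(l-1,w)$. We call $w$ a *step of column $l$* if $F(l,w)>F(l,w-1)$. If both hold, $(l,w)$ is a *corner*. Let $N(\mathcal F)$ be the number of corners, and $R(\mathcal F)$ the largest number of steps in one row or column.

The corners are the undominated rectangles. A corner is stored as the triple $(l,w,F(l,w))$, with a pointer to an optimal layout. Whenever $F(l,w)>0$, some corner $(l',w')\le(l,w)$ has the same value.

### 2.2. Dynamic programming recursion

Let $\mathcal G_k$ be the family of guillotine layouts with exactly $k$ pieces. Then
$$\mathcal G_k=\bigcup_{j=1}^{k-1}\big(\mathcal G_j|\mathcal G_{k-j}\ \cup\ \mathcal G_j/\mathcal G_{k-j}\big),\qquad 2\le k\le K. \tag{1}$$
A corner of a union is a corner of one of its members, with the same value. The next lemma handles the other operations.

**Lemma 1.** *Let $(l,w)$ be a corner of $\mathcal F'|\mathcal F''$. Then $l=l'+l''$, where $l'$ and $l''$ are steps of row $w$ for $\mathcal F'$ and $\mathcal F''$ respectively, and the value of the corner is $F'(l',w)+F''(l'',w)$. At least one of $(l',w)$ and $(l'',w)$ is a corner of its own family.*

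**Proof.** Let $P'|P''$ be optimal at $(l,w)$, and put $l'=l(P')$ and $l''=l(P'')$. Since $(l,w)$ is a corner, $l'+l''=l$. The parts are optimal at $(l',w)$ and $(l'',w)$. If either had a shorter replacement of equal profit and width at most $w$, the same value would be attained at $(l-1,w)$. So $l'$ and $l''$ are steps. If neither $(l',w)$ nor $(l'',w)$ were a corner, the same value would be attained at $(l,w-1)$. □

### 2.3. Main steps of the algorithm

To *prune* a list of triples $(l,w,p)$, remove duplicates and all triples exceeding the sheet. Then remove each triple for which another has no greater length, no greater width and no smaller profit. A list of $n$ triples can be pruned in $O(n\log n)$ operations (Kung et al., 1975).

**Step 1.** Prune the triples $(l_i,w_i,p_i)$ to obtain the corners of $\mathcal G_1$.

**Step 2.** For $k=2,\dots,K$, perform Steps 3 and 4.

**Step 3.** For each term $\mathcal F'|\mathcal F''$ in (1), scan the corners of both families by increasing width. At each width $w$ encountered, update their lists of row steps. Combine each corner $(l',w,p')$ of either family with each current step $l''$ of the other, of value $p''$, to form the candidate $(l'+l'',w,p'+p'')$. Treat the stacked terms symmetrically.

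**Step 4.** Prune all candidates to obtain the corners of $\mathcal G_k$.

**Step 5.** Return the most profitable layout found.

Every candidate is attainable, and by Lemma 1 every corner is a candidate. Hence Step 4 leaves exactly the corners, and the algorithm is exact on every instance.

The steps of row $w$ are found by merging the steps of row $w-1$ with the corners of width $w$. Both lists have at most $R$ entries. Including sorting and pruning, one term of (1) therefore costs
$$O\big((N(\mathcal F')+N(\mathcal F'')+1)\,(R(\mathcal F')+R(\mathcal F'')+1)\log(2m)\big) \tag{2}$$
arithmetic operations and comparisons.

## 3. Smoothed analysis of the algorithm

Put $\mu=m\phi^2$. In this section, $C$ denotes a constant depending only on $\rho$ and $\gamma$. Its value may change between occurrences.

**Theorem 1.** *For every $\rho\ge2$ and $\gamma>0$ there is a constant $C$ such that, for every $\phi$-perturbed instance and every family $\mathcal F$,*
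$$\big(\mathbb E\,N(\mathcal F)^2\big)^{1/2}\le C\mu^{2+\gamma},\qquad \big(\mathbb E\,R(\mathcal F)^2\big)^{1/2}\le C\mu^{1+\gamma}.$$

We divide the table of $F$ into cells of relative side slightly below $1/\mu$, and show that only boundedly many layouts are optimal in any cell. The reason is that area is a nondegenerate bilinear form in the lengths and widths. Unless its constraints are improbably tight, a layout can be deformed so that it gains area and still fits. This makes near-ties with a given layout unlikely. A crowded cell would contain many independent near-ties.

### 3.1. Scales and windows

Assume $\gamma\le1$, and put
$$\alpha=\gamma/10,\qquad \eta=\mu^{-1-5\alpha},\qquad g=\mu^{-1-2\alpha},\qquad M=\lceil\mu^\alpha\rceil .$$
We make three reductions.

- Both $N$ and $R$ are at most the number of layouts, which is at most $C\mu^K$. So we may assume that $\mu$ is large in terms of $\rho$ and $\gamma$.
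- If $\eta L<1$ or $\eta W<1$, then $L,W\le\rho/\eta$ and the theorem is immediate. So we assume $\eta L,\eta W\ge1$.
- If all $\lambda_i=0$, we change the $q_i$ slightly to make them linearly independent over $\mathbb Q$. A small enough change preserves all strict inequalities between profits of layouts, and so destroys no step or corner. Layouts with different supports then have different profits.

Put $h=\lceil\eta L\rceil\le2\eta L$ and $h'=\lceil\eta W\rceil\le2\eta W$.

We use the standard representation of a unimodal distribution as a mixture of uniform ones. Given a size $z$ with probability function $f$, draw a level $y$ uniformly from $(0,f(z)]$. The set $\{x\in\mathbb Z:f(x)\ge y\}$ is an interval, which we call the *window* of $z$. The joint law of $(y,z)$ is the product of Lebesgue measure and counting measure, restricted to $0<y\le f(z)$. Doing this independently for all sizes gives two facts.

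**(W1)** Given the levels, the sizes are independent and uniform on their windows.

**(W2)** Suppose an event depends on $j$ lengths, $j'$ widths and their windows. If for each choice of windows it holds for at most $n$ size vectors, then its probability is at most $n(\phi/L)^j(\phi/W)^{j'}$.

### 3.2. Rivals and winners

Fix disjoint sets $Z,Y$ of types, with $|Z|\le K$. Fix the sizes of the types in $Z$, integers $l^*,w^*$, and a number $p^*$. Only the sizes in $Y$ remain random.

**Definition 4** (*Winner and rival*). Let $P\in\mathcal F$ have support in $Z\cup Y$. It is a *winner* if it fits $(l^*,w^*)$ and $p(P)>p^*$. It is a *rival* if all of the following hold:

- its support meets $Y$, and it fits $(l^*+h,w^*+h')$;
- its horizontal chains supported in $Z$ have length at most $l^*$, and its vertical chains supported in $Z$ have width at most $w^*$;
- $p(P)\ge p^*$, with strict inequality if all $\lambda_i=0$.

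**Lemma 2.** *The probability that there is a rival but no winner is at most $C\mu^{-\alpha/2}$.*

**Proof.** The proof has four steps.

*Step 1: constraints and slacks.* By (W2), outside an event of probability at most $4m\phi M\eta\le8\mu^{-4\alpha}$, every length in $Y$ exceeds the lower end of its window by at least $Mh$, and every width does so by at least $Mh'$. Assume this from now on.

Let $P$ be a rival. Let $J$ be the part of its support in $Y$, and let $j=|J|$. Writing $I_i$ for the window of $l_i$, the vector $x=(l_i)_{i\in J}$ satisfies
$$
\begin{aligned}
&\textstyle\sum_ia_il_i\le l^*+h &&\text{for each horizontal chain $a$ that meets $J$},\\
&\min I_i+Mh\le l_i\le\max I_i &&\text{for each }i\in J.
\end{aligned}\tag{3}
$$
Each inequality has the form $\nu\cdot x\le\beta$, where $\nu$ is integral and $\|\nu\|_1\le K$. The integer $\beta$ depends only on $P$, the fixed data and the windows. Its *slack* is $\beta-\nu\cdot x$.

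List the inequalities by nondecreasing slack. Keep each one whose normal $\nu$ is independent of the normals before it. This gives a basis $\nu_1,\dots,\nu_j$, with slacks $\sigma_1,\dots,\sigma_j$. These slacks are below $L$, because the inequalities $l_i\le\max I_i$ have slack below $L$ and their normals span $\mathbb R^J$.

Let $e_1,\dots,e_j$ be the columns of the adjugate of the matrix with rows $\nu_1,\dots,\nu_j$. They are independent integer vectors, with entries at most $\Delta=K^K$ in absolute value. An inequality with slack below $\sigma_k$ has its normal in the span of $\nu_1,\dots,\nu_{k-1}$, so that normal is orthogonal to $e_k$. Every normal satisfies $|\nu\cdot e_k|\le K\Delta$. Consequently
$$x+te_k\ \text{ satisfies (3) whenever }\ |t|\le\sigma_k/(K\Delta). \tag{4}$$
The same construction for the widths gives slacks $\tau_1,\dots,\tau_j<W$ and vectors $f_1,\dots,f_j$.

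In Steps 2 and 3, suppose first that the $\lambda_i$ lie in $[1/\rho,1]$.

*Step 2: rivals are rarely pinned.* Define the $j\times j$ matrix
$$G_{kk'}=\sum_{i\in J}s_i\lambda_i\,e_{k,i}\,f_{k',i}.$$
It is the product of two nonsingular integer matrices with a diagonal matrix between them, so $|\det G|\ge\rho^{-K}$. Its entries are at most $K\Delta^2$ in absolute value. Expanding the determinant gives a permutation $\pi$ such that
$$|G_{k,\pi(k)}|\ge\kappa\quad\text{for all }k,$$
where $\kappa>0$ depends only on $\rho$. Call $P$ *pinned* if $\sigma_k\tau_{\pi(k)}<gLW$ for every $k$.

The number of integer pairs $(\sigma,\tau)\in[0,L)\times[0,W)$ with $\sigma\tau<gLW$ is at most
$$L+W+\int_0^L\min\{W,\,gLW/\sigma\}\,d\sigma\ \le\ gLW\big(3+\ln(1/g)\big),$$
because $gL,gW\ge1$. For given $j$, there are at most $Cm^j$ ways to choose the layout, the two bases of inequalities and the permutation. Once these and the windows are fixed, the $2j$ slacks determine the $2j$ sizes. By (W2), a pinned rival exists with probability at most
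$$C\sum_{j=1}^K\Big(m\phi^2g\big(3+\ln(1/g)\big)\Big)^j\le C\mu^{-\alpha}.$$

*Step 3: deforming a rival into a winner.* If $P$ is not pinned, choose $k$ and $k'=\pi(k)$ with $\sigma_k\tau_{k'}\ge gLW$. Then $\sigma_k\ge gL$ and $\tau_{k'}\ge gW$. Both are at least $g/\eta=\mu^{3\alpha}\ge K\Delta M$.

Let $t$ and $t'$ be the largest powers of two not exceeding $\sigma_k/(K\Delta M)$ and $\tau_{k'}/(K\Delta M)$ respectively. They are positive integers. Since $g/(\eta M^2)\ge\mu^\alpha/4$ and $\mu$ is large,
$$\kappa tt'\ge\frac{\kappa gLW}{(2K\Delta M)^2}>4K\eta LW. \tag{5}$$
Put $\theta=\pm te_k$ and $\theta'=\pm t'f_{k'}$, with signs chosen so that
$$\sum_{i\in J}s_i\lambda_i\theta_i\theta'_i\ge\kappa tt',\qquad \sum_{i\in J}s_i\lambda_i(\theta_iw_i+l_i\theta'_i)\ge0 .$$
This is possible because reversing both signs preserves the first sum and negates the second.

Let $u\in\{1,\dots,M\}$. Add $u(\theta_i,\theta_i')$ to the sizes of each $i\in J$. By (4), the constraints (3) and their counterparts for the widths still hold. The profit rises by at least $u^2\kappa tt'$.

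Now subtract $u(h,h')$ from the sizes of each $i\in J$. All sizes stay in their windows. Every horizontal chain meeting $J$ shrinks by at least $h$, and every vertical one by at least $h'$. The other chains were short enough already, so $P$ now fits $(l^*,w^*)$. The subtraction costs a profit of at most $Ku(hW+h'L)\le4Ku\eta LW$. By (5), the net change is positive. We have shown that
$$\text{adding }u(\theta_i-h,\ \theta'_i-h')\text{ to each }i\in J\text{ makes $P$ a winner, for all }u=1,\dots,M. \tag{6}$$

If all $\lambda_i=0$, then (6) holds for every rival with $\theta=\theta'=0$. Its profit is unchanged and already exceeds $p^*$.

*Step 4: a measure-preserving shift.* The deformation in (6) depends on the instance, so we replace it by one from a short fixed list. Give each $i\in Y$ an independent uniform colour in $\{1,\dots,K\}$. A *move* assigns to each colour $c$ a vector
$$(t\xi_c-h,\ t'\xi'_c-h').$$
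Here $\xi_c,\xi'_c$ are integers in $[-\Delta,\Delta]$, and $t,t'$ are integer powers of two with $t/L$ and $t'/W$ in $[g/(2K\Delta M),1]$. There are at most $C\log^2\mu$ moves.

Fix a colouring and a move. Let $T$ add to the sizes of each $i\in Y$ the vector of its colour, cyclically within the windows. By (W1), $T$ is a measure-preserving bijection.

Let $E$ be the set of outcomes $\omega$ that have no winner while $T\omega,\dots,T^M\omega$ all have one. The sets $E,TE,\dots,T^ME$ are pairwise disjoint. Indeed, if $T^u\omega=T^{u'}\omega'$ with $u<u'$ and $\omega,\omega'\in E$, then $\omega=T^{u'-u}\omega'$ would have a winner. Hence $\Pr(E)\le1/(M+1)$.

Consider an outcome with no winner and with a rival satisfying (6). With probability at least $K^{-K}$, the members of $J$ receive distinct colours. The outcome then belongs to $E$ for some move. Such outcomes therefore have total probability at most $CK^K\log^2\mu/(M+1)$. Adding the exceptional events of Steps 1 and 2 proves the lemma. □

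### 3.3. The number of corners

Partition $\{1,\dots,L\}\times\{1,\dots,W\}$ into *cells* of $h\times h'$ points, truncated at the boundary. There are at most $\lceil1/\eta\rceil$ cells in each direction.

The next proof uses the sunflower lemma of Erdős and Rado (1960). It states that among more than $k!(r-1)^k$ distinct sets of size $k$, there are $r$ whose pairwise intersections all equal one set, called the *core*. Its use in obtaining independent rare events follows Erdős and Tetali (1990).

**Lemma 3.** *There is a constant $D=D(\rho,\gamma)$ with the following property. For each cell, the probability that more than $D$ layouts are optimal somewhere in it is at most $C\mu^{-2K-3}$.*

**Proof.** Let $(l_0,w_0)$ be the least point of the cell, and put $r=\lceil(6K+6)/\alpha\rceil$. Suppose more than $D$ layouts are optimal in the cell.

Each support carries boundedly many layouts. If $D$ is large enough, the sunflower lemma and the pigeonhole principle give layouts $P_0,\dots,P_r$, each optimal somewhere in the cell, such that:

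- their supports are distinct, have equal size, and intersect pairwise in a common core;
- they all have the same horizontal chains supported in the core, and the same vertical chains supported in the core.

Number them so that $P_0$ has the least profit. Let $Z$ be its support, and put
$$l^*=\max\{l_0,l(P_0)\},\qquad w^*=\max\{w_0,w(P_0)\},\qquad p^*=p(P_0). \tag{7}$$
The layout $P_0$ is optimal at some point that is at least $(l^*,w^*)$ in both coordinates. So there is no winner, whatever $Y$ is.

For $1\le k\le r$, the layout $P_k$ fits $(l^*+h,w^*+h')$. Its profit is at least $p^*$, and strictly greater if all $\lambda_i=0$. Its chains supported in $Z$ are supported in the core, so they are chains of $P_0$. Thus $P_k$ is a rival whenever $Y$ contains the part of its support outside $Z$. These $r$ parts are nonempty and pairwise disjoint.

Give every type an independent uniform label in $\{1,\dots,r\}$. Let $Y_k$ be the set of types outside $Z$ with label $k$. With probability at least $r^{-Kr}$, each $P_k$ is supported in $Z\cup Y_k$. In that case every $Y_k$ has a rival and no winner.

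To bound the probability of this, fix a layout $P_0$, the labels, and the sizes on its support $Z$. These determine the numbers (7). The events "$Y_k$ has a rival and no winner" depend on disjoint sets of sizes, so they are independent. Lemma 2 and a union bound over $P_0$ show that the required probability is at most
$$r^{Kr}\cdot Cm^K\cdot(C\mu^{-\alpha/2})^r\le C\mu^{-2K-3}.\qquad\square$$

**Proof of Theorem 1.** Let $X$ be the maximum, over all cells, of the number of layouts that are optimal somewhere in the cell. There are at most $4\mu^3$ cells, and always $X\le C\mu^K$. Lemma 3 gives
$$\mathbb EX^2\le D^2+4\mu^3\cdot C\mu^{-2K-3}\cdot C\mu^{2K}\le C .$$
A layout that is optimal at a corner $(l,w)$ has length exactly $l$ and width exactly $w$. So distinct corners have distinct optimal layouts. The same holds for distinct steps of one row or column. Therefore $N\le X\lceil1/\eta\rceil^2$ and $R\le X\lceil1/\eta\rceil$. Since $1/\eta=\mu^{1+\gamma/2}$, the theorem follows. □

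### 3.4. Expected running time

**Theorem 2.** *Fix $\rho\ge2$ and $\gamma>0$. There is a deterministic exact algorithm for the guillotine cutting problem, constrained or not, whose expected number of arithmetic operations and comparisons on $\phi$-perturbed instances is at most $C(m\phi^2)^{3+\gamma}$. The constant $C$ depends only on $\rho$ and $\gamma$.*

**Proof.** In the unconstrained case, recursion (1) has $O(K^2)$ terms. Apply Theorem 1, with $\gamma/3$ in place of $\gamma$, to each $\mathcal G_k$. By the Cauchy–Schwarz inequality, the expectation of (2) is at most $C\mu^{3+2\gamma/3}\log(2m)$.

For the constrained case we use colour coding (Alon et al., 1995). Make $\min\{d_i,K\}$ copies of type $i$. For fixed $K$, one can construct in time $O(m\log(2m))$ a list of $O(\log(2m))$ colourings of the copies with $K$ colours, such that every set of at most $K$ copies gets distinct colours under one of them (Naor et al., 1995).

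For one colouring and a nonempty set $S$ of colours, let $\mathcal G_S$ consist of the guillotine layouts that can be formed from exactly one copy of each colour in $S$. These layouts respect the demands. Every feasible layout occurs for some colouring and some $S$.

The families $\mathcal G_S$ satisfy (1), with the union taken over partitions of $S$ into two nonempty sets. They do not depend on the sizes, so Theorem 1 applies to them. The cost rises by a factor of at most $C\log(2m)$, and both logarithms are absorbed by $\mu^{\gamma/3}$. □

## 4. Results on randomly generated problems

Let $\rho\ge4$. A *uniform instance* has $p_i=l_iw_i$, with all sizes independent. The lengths are uniform on the integers in $[\lceil L/\rho\rceil,\lceil L/2\rceil]$, and the widths on those in $[\lceil W/\rho\rceil,\lceil W/2\rceil]$. This is the unweighted generator of Song et al. (2010). Their text repeats $\lceil W/\rho\rceil$ as the upper limit for the widths, which we read as a misprint.

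Uniform instances are $4$-perturbed, so Theorem 2 solves them in $O(m^{3+\gamma})$ expected operations. Conditioning on the profits gives the same bound for their weighted generator.

### 4.1. Corners and normal points

**Theorem 3.** *Fix $\rho\ge4$, and consider the family of all guillotine layouts on uniform instances, as $m\to\infty$.*

*(a) If $L,W\ge m$, then $\mathbb EN=\Omega(m^{2-4/\rho})$.*

*(b) If $L,W\ge m^{2\rho}$, then with probability tending to one, $|\overline L|$ and $|\overline W|$ are $\Omega(m^{\rho-2})$, so DPH takes $\Omega(m^{2\rho-3})$ operations. With probability tending to one, replacing every width by $W$ gives an unweighted instance with $\Omega(m^{\rho-2})$ corners.*

**Proof.** (a) Put $k=\lfloor\rho/2\rfloor$ and $\varepsilon=m^{-k/(k+1)}$, so that $(m\varepsilon)^k\varepsilon=1$. In this proof let $h=\lceil\varepsilon L\rceil$ and $h'=\lceil\varepsilon W\rceil$. Fix one of the $\Omega(LW)$ integer points with
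$$\frac{5kL}{4\rho}\le l\le\frac{3kL}{2\rho},\qquad \frac W3\le w\le\frac W2 .$$
Form $k$ disjoint groups of $\lfloor m/k\rfloor$ types. Let $X$ count the choices of one type from each group such that all widths lie in $(w-h',w]$ and the total length lies in $(l-h,l]$.

With probability bounded away from zero, the first $k-1$ lengths of a given choice are within $L/(8k\rho)$ of $l/k$. All $h$ admissible values of the last length are then in its range. Hence $\mathbb EX=\Theta(m^k\varepsilon^{k+1})=\Theta(1)$.

If two choices share exactly $j<k$ types, each has a type of its own. Such pairs contribute $O((m\varepsilon)^{2k-j}\varepsilon^2)=O(1)$ to $\mathbb EX^2$. It follows that $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2=\Omega(1)$.

If $X>0$, then $F(l,w)\ge(l-h)(w-h')$. Some corner $(l',w')\le(l,w)$ then has $l'w'\ge(l-h)(w-h')$. This forces $l-l'=O(\varepsilon L)$ and $w-w'=O(\varepsilon W)$. One corner can serve only $O(\varepsilon^2LW)$ points in this way. Therefore $\mathbb EN=\Omega(\varepsilon^{-2})=\Omega(m^{2-4/\rho})$.

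(b) With probability tending to one, $\Omega(m)$ types have length at most $L/(\rho-1)$. Any $\rho-2$ of them have total length at most $L-\min_i l_i$, and this total belongs to $\overline L$.

Two given distinct sets of $\rho-2$ types have equal total length with probability at most $4/L$. So all these totals are distinct with probability $1-O(m^{-4})$. The same argument applies to the widths. If every width is replaced by $W$, each such total $l$ has $F(l,W)=lW$, and $(l,W)$ is a corner. □

### 4.2. The percentage of optimal solutions

DPH returns a pattern of *twice cutting type*. Such a pattern is either empty or is obtained as follows. A strip is cut from the rectangle, with thickness equal to the corresponding side of some item. A second cut separates that item, the *key*, from one end of the strip. The two remaining rectangles are filled recursively.

**Theorem 4.** *There is an absolute constant $C_0$ such that, for every $\rho\ge4$, uniform instances satisfy*
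$$\limsup_{m\to\infty}\ \limsup_{L,W\to\infty}\ \Pr(\text{DPH is optimal})\le(C_0/\rho)^{(\rho-1)^2/4}.$$

**Proof.** Scale the sheet to the unit square. For fixed $m$, whether some pattern of twice cutting type is optimal is decided by the signs of finitely many nonzero polynomials in the scaled sizes. We may therefore pass to the limit in which the lengths $x_i$ and widths $y_i$ are independent and uniform on $(1/\rho,1/2)$. On its support, the density of $(x_i,y_i)$ lies between 1 and 16.

Put $n=\rho-1$ and $k=n^2$. Define $\varepsilon$ by
$$m^k\varepsilon^{k+1}=n^{15k/4}. \tag{8}$$
Asymptotic notation refers to $m\to\infty$, so that $\varepsilon\to0$ and $m\varepsilon\to\infty$. Call a pattern *good* if its waste is at most $\varepsilon$.

Every piece contains in its interior one of the $k$ *grid points* $(u/\rho,v/\rho)$, $1\le u,v\le n$. So a pattern has at most $k$ pieces. We show in three steps that a good pattern probably exists, but probably none of twice cutting type.

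*Step 1: patterns with $j<k$ types.* Fix a guillotine layout with $j$ types, and suppose it fits the sheet and is good. At each operation $P'|P''$, the two widths differ by at most $\rho\varepsilon$. The same holds for the lengths at each stacking. Hence all chain sums are $1+O(\varepsilon)$.

Let $V\subseteq\mathbb R^j$ be the space of real length vectors whose horizontal chain sums are all equal. Let $V_0\subseteq V$ be the subspace on which they are zero. Let $V_0'$ be the space of width vectors whose vertical chain sums are all zero.

If all horizontal chain sums equal $\ell$ and all vertical ones equal $\ell'$, induction on the layout gives $\sum_is_ix_iy_i=\ell\ell'$. This is the additivity principle of Dehn (1903). So $V$ and $V_0'$ are orthogonal under a nondegenerate bilinear form, and $\dim V+\dim V_0'\le j$.

If $V=V_0$, the horizontal chain sums cannot all equal 1. Their range is a closed subspace, so the layout cannot be good once $\varepsilon$ is small. Otherwise $\dim V_0+\dim V_0'\le j-1$. The chain sums then include $j+1$ independent linear forms, and the layout is good with probability $O(\varepsilon^{j+1})$.

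Summing over layouts gives $O(m^j\varepsilon^{j+1})=O((m\varepsilon)^{j-k})=o(1)$.

*Step 2: patterns of twice cutting type with $k$ distinct types.* Each piece now contains exactly one grid point, and every grid point is covered. A strip is as thick as its key, so it contains exactly one row or one column of the remaining grid.

The pattern therefore consists of $v<2n$ successive strips, each a single line of pieces. Let their numbers of pieces be $a_1,\dots,a_v$, with sum $k$. These numbers are determined by the sequence of directions, which has at most $4^n$ possibilities. The keys and the unordered sets of other pieces can be chosen in at most $m^k/\prod_j(a_j-1)!$ ways.

Make a triangular change of variables, of determinant $\pm1$, as follows.

- In each strip, replace the key's side along the strip by the unused part of the strip's length.
- For each other piece, replace its thickness by its difference from the key's thickness.
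- Replace the last key's thickness by the thickness of the final empty rectangle.

These $k+1$ new variables are nonnegative. Each contributes at least $1/\rho$ times its value to the waste. For a good pattern they lie in a simplex of volume $(\rho\varepsilon)^{k+1}/(k+1)!$.

Consider the other $k-1$ variables. Each remaining key thickness lies in $(1/\rho,2/\rho]$. A strip with $a$ grid points is at most $(a+1)/\rho$ long, and every side exceeds $1/\rho$. So the sides along the strip of its $a-1$ other pieces lie in a simplex of volume $\rho^{-(a-1)}/(a-1)!$.

The probability that some such pattern is good is therefore at most
$$\max_{a_1,\dots,a_v}\ \frac{4^n\,16^k\,\rho^2\,m^k\varepsilon^{k+1}}{(k+1)!\,\prod_j((a_j-1)!)^2}.$$
We have $(k+1)!\ge(n^2/e)^k$. By convexity of $a\ln a$,
$$\prod_j(a_j-1)!\ge\prod_j\Big(\frac{a_j}{2e}\Big)^{a_j}\ge\Big(\frac n{4e}\Big)^k .$$
By (8), the probability is at most $(C_1n^{-1/4})^k$ for an absolute constant $C_1$.

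*Step 3: a good three-stage pattern.* Start from the tiling by $n\times n$ equal squares. Divide it into $\lceil n/2\rceil$ vertical sections of two columns each, the last having one column if $n$ is odd. Cut each section into $n$ rows, and each row into its tiles. This takes $k-1$ cuts.

Allow each cut to move by up to $1/(4n\rho)$ in either direction. All tile sides stay in a closed subinterval of $(1/\rho,1/2)$. Put $\delta=\varepsilon/(2n)$. Let $\Omega\subset\mathbb R^{2k}$ be the set of size vectors for which, in some such tiling, every side of every piece is between $0$ and $\delta$ shorter than that of its tile. The tile lengths sum to $n$, as do the tile widths. So each point of $\Omega$ gives a good pattern.

Let $\Omega'\subseteq\Omega$ be defined by two further conditions. Pieces in different rows have widths more than $\delta$ apart. Rows in different sections have total lengths more than $2\delta$ apart. In $\Omega'$, the unordered set of pieces determines the rows and the sections. Hence one set of pieces has at most
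$$\Lambda=\lceil n/2\rceil!\,(n!)^{\lceil n/2\rceil}\,2^{k/2}\le(4\sqrt n)^k$$
orderings in $\Omega'$.

The tile sides are an injective affine function of the cut positions, with integer linear part. Choose $k-1$ sides that determine the cuts. Make these exact, and let the other $k+1$ fall short by at most $\delta$. The two further conditions hold automatically for all but an $o(1)$ fraction of the cut positions. Thus
$$\operatorname{vol}\Omega'\ge(1-o(1))\,(2n\rho)^{-(k-1)}\delta^{k+1}.$$
Let $X$ count the ordered $k$-tuples of distinct types whose sizes lie in $\Omega'$. Using $2n\rho\le4n^2$, $(2n)^{k+1}\le(4n)^k$ and (8), we obtain
$$\mathbb EX/\Lambda\ge(1-o(1))\,(n^{1/4}/64)^k. \tag{9}$$

To bound the variance, consider a set $U$ of $u\ge1$ tiles. We claim that the motions of the cuts which change the sides of no tile outside $U$ form a space of dimension at most $u-1$.

First hold the section lengths fixed. Suppose a section has $u'\ge1$ tiles of $U$, lying in $r'$ rows. Its vertical cuts contribute at most $u'-r'$ dimensions and its horizontal cuts at most $r'-1$, making at most $u'-1$. If $U$ meets $b$ sections, changes of the section lengths add at most $b-1$ dimensions. The total is at most $(u-b)+(b-1)$, as claimed.

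The set $\Omega'$ lies within $O(\delta)$ of the affine space of tile side vectors. So, given the sizes outside $U$, the $2u$ sizes in $U$ complete a point of $\Omega'$ with probability $O(\delta^{u+1})$. Pairs of tuples in which the second has exactly $u$ new types, $1\le u<k$, therefore contribute $\mathbb EX\cdot O(m^u\delta^{u+1})=o(\mathbb EX)$ to $\mathbb EX^2$.

Disjoint pairs contribute at most $(\mathbb EX)^2$. Pairs on the same set of types contribute at most $\Lambda\,\mathbb EX$. Chebyshev's inequality and (9) give
$$\Pr(X=0)\le(64n^{-1/4})^k+o(1).$$

By the three steps, DPH is optimal with probability at most $((C_1+64)n^{-1/4})^k+o(1)$. The theorem follows with $C_0=2(C_1+64)^4$. □

The bound is informative only for large $\rho$. It does not predict the percentages measured by Song et al. at $\rho=10$ and $\rho=20$. It does show that high percentages cannot persist over the whole range of their generator.

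## 5. Conclusion

For every fixed $\rho$, perturbed instances of 2D guillotine cutting can be solved exactly in an expected number of operations that is nearly cubic in $m\phi^2$, however finely the sizes are measured. The expected number of undominated rectangles is at most nearly quadratic, and the exponent 2 of $m$ is the best that holds for all $\rho$. On uniform instances with large fixed $\rho$, many types and sufficiently large sheets, the exact algorithm is asymptotically faster than DPH, and DPH usually misses the optimum.

The main limitation is the dependence on $\rho$. We do not know whether the constant in Theorem 2 can be made polynomial in $\rho$. Our proof also keeps the constraints on lengths separate from those on widths, so it does not cover rotations.

## References

Alon, N., Yuster, R., Zwick, U., 1995. Color-coding. Journal of the ACM 42, 844–856.

Beasley, J.E., 1985. Algorithms for unconstrained two-dimensional guillotine cutting. Journal of the Operational Research Society 36, 297–306.

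Beier, R., Vöcking, B., 2004. Random knapsack in expected polynomial time. Journal of Computer and System Sciences 69, 306–329.

Brunsch, T., Röglin, H., 2015. Improved smoothed analysis of multiobjective optimization. Journal of the ACM 62, Article 4.

Cintra, G.F., Miyazawa, F.K., Wakabayashi, Y., Xavier, E.C., 2008. Algorithms for two-dimensional cutting stock and strip packing problems using dynamic programming and column generation. European Journal of Operational Research 191, 61–85.

Cui, Y., 2007. Simple block patterns for the two-dimensional cutting problem. Mathematical and Computer Modelling 45, 943–953.

Dehn, M., 1903. Über Zerlegung von Rechtecken in Rechtecke. Mathematische Annalen 57, 314–332.

Erdős, P., Rado, R., 1960. Intersection theorems for systems of sets. Journal of the London Mathematical Society 35, 85–90.

Erdős, P., Tetali, P., 1990. Representations of integers as the sum of k terms. Random Structures and Algorithms 1, 245–261.

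Gilmore, P.C., Gomory, R.E., 1966. The theory and computation of knapsack functions. Operations Research 14, 1045–1074.

Herz, J.C., 1972. Recursive computational procedure for two-dimensional stock cutting. IBM Journal of Research and Development 16, 462–469.

Iori, M., de Lima, V.L., Martello, S., Miyazawa, F.K., Monaci, M., 2021. Exact solution techniques for two-dimensional cutting and packing. European Journal of Operational Research 289, 399–415.

Khan, A., Maiti, A., Sharma, A., Wiese, A., 2021. On guillotine separable packings for the two-dimensional geometric knapsack problem. arXiv:2103.09735.

Kung, H.T., Luccio, F., Preparata, F.P., 1975. On finding the maxima of a set of vectors. Journal of the ACM 22, 469–476.

Moitra, A., O'Donnell, R., 2012. Pareto optimal solutions for smoothed analysts. SIAM Journal on Computing 41, 1266–1284.

Naor, M., Schulman, L.J., Srinivasan, A., 1995. Splitters and near-optimal derandomization. In: Proceedings of FOCS, pp. 182–191.

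Nemhauser, G.L., Ullmann, Z., 1969. Discrete dynamic programming and capital allocation. Management Science 15, 494–505.

Pătraşcu, M., Williams, R., 2010. On the possibility of faster SAT algorithms. In: Proceedings of SODA, pp. 1065–1075.

Röglin, H., Teng, S.-H., 2009. Smoothed analysis of multiobjective optimization. In: Proceedings of FOCS, pp. 681–690.

Song, X., Chu, C.B., Lewis, R., Nie, Y.Y., Thompson, J., 2010. A worst case analysis of a dynamic programming-based heuristic algorithm for 2D unconstrained guillotine cutting. European Journal of Operational Research 202, 368–378.

Spielman, D.A., Teng, S.-H., 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM 51, 385–463.

Stockmeyer, L., 1983. Optimal orientations of cells in slicing floorplan designs. Information and Control 57, 91–101.

Wang, P.Y., 1983. Two algorithms for constrained two-dimensional cutting stock problems. Operations Research 31, 573–586.
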